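\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,bm,cite}

\newcommand{\defeq}{\vcentcolon=}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{corollary}[theorem]{\textbf{Corollary}}
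\newtheorem{proposition}[theorem]{\textbf{Proposition}}
\newtheorem{remark}[theorem]{\textbf{Remark}}

\begin{document}
\title{Interlacing I-MMSE relations in random linear estimation\\ and a logarithmic energy interpolation method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal is observed through random Gaussian projections in Gaussian noise. For signals with independent sections, and in the limit of large dimension, the derivative of the mutual information with respect to the measurement rate is known to be a logarithm of the minimum mean-square error. We show that this relation comes from a pair of inequalities which have no error term and hold for every prior of finite variance, in every dimension, at every noise level $\Delta$ and after any number of measurements. If $V$ is the normalized posterior variance, the information brought by two new measurements lies between the values of $\EE\ln(1+V/\Delta)$ before and after them. The number two is optimal. A similar interlacing holds for the derivative with respect to the signal-to-noise ratio.

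It follows that the error in the measurement rate relation, written with $\EE\ln(1+V/\Delta)$ and summed over all measurements, is at most $\ln(1+\mathrm{snr})$. For i.i.d.\ sections we recover the theorem of Barbier and Macris for every $\Delta$ under a second moment assumption, with an explicit rate for bounded priors. The main tool is an interpolation for a constrained logarithmic energy in the plane.
\end{abstract}

\section{Introduction}
In random linear estimation (RLE) one reconstructs a vector from noisy random projections. The model underlies compressed sensing, sparse superposition codes and code division multiple access. When the matrix is Gaussian and the signal has i.i.d.\ sections, the asymptotic mutual information (MI) is given by the replica formula of Tanaka~\cite{Tanaka}, proved in~\cite{RP,BMDK,BKMMZ}.

Two relations between the MI per section $i$ and the minimum mean-square error (MMSE) per section $E$ play a central role in this theory. For measurement rate $\alpha$, noise variance $\Delta$ and sections of dimension $B$, they read
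\begin{equation}\label{eq:known}
\frac{di}{d\Delta^{-1}}=\frac{\alpha B}{2}\,\frac{E}{1+E/\Delta},\qquad\qquad
\frac{di}{d\alpha}=\frac B2\ln\Big(1+\frac E\Delta\Big).
\end{equation}
The second one is the main theorem of Barbier and Macris~\cite{BM}, who prove it for i.i.d.\ sections with a finitely supported prior and for almost every $\Delta$ and $\alpha$. It was first obtained by Reeves and Pfister~\cite[Theorem~2]{RP} for i.i.d.\ entries with a finite fourth moment. Their version is quantitative: in dimension $N$ the error, integrated over $\alpha$, is $\mathcal O(N^{-r})$ for an unspecified universal $r\in(0,1)$. For an arbitrary prior, the only general result of this type that we know is one-sided: the MI increment is at most the logarithm of the MMSE appearing in~\eqref{eq:known}, see~\cite[Theorem~5]{RPchapter}.

In this note we prove the missing side. The MI increments \emph{interlace} with the expected logarithms of the posterior variance, with a shift of two measurements (Theorem~\ref{thm:alpha}). There is no limit, no error term and no exceptional set of parameters, and the components of the signal may depend on each other in any way. The first relation in~\eqref{eq:known} has an interlacing form too (Theorem~\ref{thm:snr}). Both shifts are optimal. The resulting integrated error is $\mathcal O(1/N)$, which is the exact order even for a Gaussian prior. Independence of the sections is needed only to move the expectation inside the logarithm, which we do in Theorem~\ref{thm:iid}.

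Let us situate the method in the literature. The proofs in~\cite{BM,BMDK} rest on concentration of the overlap in a perturbed model. The proof in~\cite{RP} shows that a new measurement is conditionally almost Gaussian, through the conditional central limit theorem of Reeves~\cite{ReevesCLT}. Later work extended the replica formula to nonlinear channels~\cite{BKMMZ} and to other matrices~\cite{BMMK,LFSW}. Our interlacing proofs use neither concentration nor Gaussian approximation. We do borrow the two-replica computation of a squared density, which appears in~\cite{ReevesCLT}. Our key estimate, Theorem~\ref{thm:convex}, was suggested by Finski's lower bound on fibered Yang--Mills functionals~\cite[Theorem~1.7]{Finski}, itself a descendant of an inequality of Atiyah and Bott~\cite{AB}. If two real measurements are read as a complex one, our variable $W$ is the analogue of his horizontal mean curvature, and the uniform law is the analogue of the Harder--Narasimhan measure. No result of complex geometry is used below. We work instead with a logarithmic energy under an upper constraint, an extremal problem studied in~\cite{Rakhmanov,DS}.

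\section{Random linear estimation: Setting and results}
\subsection{Gaussian random linear estimation with an arbitrary prior}
The signal $\bS\in\RR^N$ has $L$ sections of dimension $B$, so that $N=LB$. Its law $P_0$ is arbitrary, subject only to $\EE\|\bS\|^2<\infty$. Until Section~\ref{sec:iid} the number $L$ only fixes the normalization, which is that of~\cite{BM}. The measurements are
\begin{equation}\label{eq:model}
Y_\mu=\bphi_\mu\cdot\bS+\sqrt\Delta\,Z_\mu,\qquad \mu=1,2,\dots,
\end{equation}
where $\Delta>0$, and the rows $\bphi_\mu\sim\mathcal N(0,\Id_N/L)$ and noises $Z_\mu\sim\mathcal N(0,1)$ are independent of each other and of $\bS$.

Let $\cF_M$ be the $\sigma$-field generated by $(\bphi_\mu,Y_\mu)_{\mu\le M}$ and let $\widehat\bS_M\defeq\EE[\bS|\cF_M]$. The MI (in nats), the \emph{posterior variance} and the MMSE per section are
\[
I_M\defeq I(\bS;Y_1,\dots,Y_M|\bphi_1,\dots,\bphi_M),\qquad
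V_M\defeq\frac1L\EE\big[\|\bS-\widehat\bS_M\|^2\,\big|\,\cF_M\big],\qquad E_M\defeq\EE V_M.
\]
The measurement rate is $\alpha=M/N$ and the signal-to-noise ratio (snr) is $E_0/\Delta$. For $M\ge1$ the \emph{measurement MMSE} is $R_M\defeq\EE[(\bphi_M\cdot(\bS-\widehat\bS_M))^2]$. Since the measurements are exchangeable, the formula of Guo, Shamai and Verd\'u~\cite{GSV} reads
\begin{equation}\label{eq:gsv}
\frac{dI_M}{d\Delta^{-1}}=\frac M2R_M.
\end{equation}

\subsection{Interlacing I-MMSE relations}
The finite size counterparts of the right-hand sides of~\eqref{eq:known} are
\[
\rho_M\defeq\EE\,\frac{V_M}{1+V_M/\Delta},\qquad\qquad
\lambda_M\defeq\frac12\,\EE\ln\Big(1+\frac{V_M}\Delta\Big).
\]
By the law of total variance $(V_M)$ is a supermartingale. Hence $E_M$, $\rho_M$ and $\lambda_M$ are non-increasing in $M$.

\begin{theorem}[snr interlacing]\label{thm:snr}
For every prior with a finite second moment, every $N$, every $\Delta>0$ and every $M\ge1$,
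\begin{equation}\label{eq:snr}
\rho_{M+2}\;\le\;\frac2M\,\frac{dI_M}{d\Delta^{-1}}\;\le\;\rho_{M-1}.
\end{equation}
\end{theorem}

Our main result concerns the variation with the number of measurements.

\begin{theorem}[$\alpha$ interlacing]\label{thm:alpha}
For every prior with a finite second moment, every $N$, every $\Delta>0$ and every $M\ge0$,
\begin{equation}\label{eq:alpha}
\lambda_{M+2}\;\le\;\frac{I_{M+2}-I_M}{2}\;\le\;I_{M+1}-I_M\;\le\;\lambda_M.
\end{equation}
\end{theorem}

In both theorems the new inequality is the leftmost one. The others follow from standard arguments~\cite{RP,RPchapter}, recalled in Section~\ref{sec:reduction}.

\begin{corollary}[$\alpha$ I-MMSE relation for all priors]\label{cor:sum}
Under the same assumptions,
\begin{equation}\label{eq:sum}
\sum_{M=0}^\infty\big|I_{M+1}-I_M-\lambda_M\big|\;\le\;\ln\Big(1+\frac{E_0}\Delta\Big).
\end{equation}
Next, fix $B$ and $\Delta$, and take any sequence of priors with $L\to\infty$ and $E_0$ bounded. Suppose that $I_{\lfloor\alpha N\rfloor}/L\to i(\alpha)$ for all $\alpha$, as is always the case along a subsequence. Then $i$ is concave, and at every $\alpha>0$ where it is differentiable,
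\begin{equation}\label{eq:limit}
\frac{di}{d\alpha}=\frac B2\lim_{L\to\infty}\EE\ln\Big(1+\frac{V_{\lfloor\alpha N\rfloor}}\Delta\Big).
\end{equation}
\end{corollary}
\begin{IEEEproof}
By~\eqref{eq:alpha} the $M$-th term of the series is at most $\lambda_M-\lambda_{M+2}$. The sum is thus at most $\lambda_0+\lambda_1\le2\lambda_0$, which is~\eqref{eq:sum}. Again by~\eqref{eq:alpha}, the piecewise linear functions $M/N\mapsto I_M/L$ are concave and $B\lambda_0$-Lipschitz, and they vanish at zero. They therefore have concave subsequential limits. Their slopes $B(I_{M+1}-I_M)$ converge to $i'(\alpha)$ whenever $M/N$ tends to a point $\alpha>0$ of differentiability. Now use $I_{M+1}-I_M\le\lambda_M\le I_{M-1}-I_{M-2}$.
\end{IEEEproof}

\begin{remark}
By~\eqref{eq:sum}, $I_M$ equals $\sum_{m<M}\lambda_m$ up to $\ln(1+\mathrm{snr})$ nats, whatever $M$, $N$ and the prior. This is a discrete analogue of Duncan's expression of the MI through the causal estimation error~\cite{Duncan}. Per section, the error is $\mathcal O(1/L)$.
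\end{remark}

Gaussian scale mixtures show that there is little room for improvement.

\begin{proposition}[Optimality]\label{prop:sharp}
Let $B=\Delta=1$ and $\bS=\sqrt\Theta\,\bG$, where $\bG\sim\mathcal N(0,\Id_N)$ and $\Theta\ge0$ is independent of $\bG$ and takes finitely many values.
\begin{itemize}
\item[(a)] As $N\to\infty$, $I_2-2\lambda_2\to0$ and $R_1-\rho_3\to0$. If $\Theta$ is not constant, $\lambda_1-\lambda_2$ and $\rho_2-\rho_3$ have positive limits. So $\rho_{M+2}$ and $\lambda_{M+2}$ cannot be replaced by $\rho_{M+1}$ and $\lambda_{M+1}$ in~\eqref{eq:snr} and~\eqref{eq:alpha}.
\item[(b)] Over these priors $\lambda_1-I_1$ is unbounded above, and~\eqref{eq:sum} fails if its right side is multiplied by a constant less than $3/4$.
\item[(c)] For some laws of $\Theta$, \eqref{eq:limit} fails for all $\alpha\le1/2$ if the expectation is moved inside the logarithm.
\item[(d)] For $\Theta=1$ the sum in~\eqref{eq:sum} is bounded below by a positive constant independent of $N$.
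\end{itemize}
\end{proposition}

\subsection{Independent sections}\label{sec:iid}
By part (c), the second relation in~\eqref{eq:known} is false for general priors and must be replaced by~\eqref{eq:limit}. For i.i.d.\ sections the two agree. Set
\[
\varepsilon_L(\alpha)\defeq\frac1L\sum_{0\le M<\alpha N}\Big|I_{M+1}-I_M-\frac12\ln\Big(1+\frac{E_M}\Delta\Big)\Big|.
\]

\begin{theorem}[$\alpha$ I-MMSE relation for i.i.d.\ sections]\label{thm:iid}
Let the sections be i.i.d.\ with a fixed law $p_0$ on $\RR^B$ having a finite second moment, and let $\Delta>0$ be arbitrary.
\begin{itemize}
\item[(i)] For all $\alpha>0$, $\varepsilon_L(\alpha)\to0$ as $L\to\infty$.
\item[(ii)] If $p_0$ is supported in the ball of radius $s$, then $\varepsilon_L(\alpha)\le CL^{-1/2}$, where $C$ depends only on $\alpha,B,\Delta,s$.
\item[(iii)] For $i$ as in Corollary~\ref{cor:sum} and every $\alpha>0$ where it is differentiable, $E=\lim E_{\lfloor\alpha N\rfloor}$ exists along the same sequence, and $di/d\alpha=(B/2)\ln(1+E/\Delta)$.
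\end{itemize}
\end{theorem}

\begin{remark}
Part (iii) contains Theorem~2.3 of~\cite{BM} and its extension to all $\Delta$, conjectured in Remark~2.4 there. For $B=1$ and a finite fourth moment, (i) and (iii) already follow from~\cite{RP}. We do not claim that the exponent in (ii) is optimal.
\end{remark}

\section{A logarithmic energy interpolation method}
This section proves Theorems~\ref{thm:alpha} and~\ref{thm:snr}. The lemmas stated here and in Section~\ref{sec:consequences} are established in Section~\ref{sec:lemmas}.

\subsection{Reduction to the first measurements}\label{sec:reduction}
Replace $\bS,\bphi_\mu,Y_\mu$ by $\bS/\sqrt{L\Delta},\sqrt L\bphi_\mu,Y_\mu/\sqrt\Delta$. This gives the model with $L=\Delta=1$ and the same $N$, and it preserves $I_M$, $V_M/\Delta$ and $R_M/\Delta$. So throughout this section \emph{$L=\Delta=1$ and the rows are standard Gaussian}.

Given $\cF_M$, the later measurements follow the model~\eqref{eq:model} with the posterior as prior. This prior has a finite second moment almost surely. Its posterior variance after $k$ measurements is $V_{M+k}$, and by the chain rule its MI for $k$ measurements has mean $I_{M+k}-I_M$. It is therefore enough to prove~\eqref{eq:alpha} for $M=0$. In the same way, by~\eqref{eq:gsv} and conditioning on $\cF_{M-1}$, the bounds~\eqref{eq:snr} reduce to $\rho_3\le R_1\le\rho_0$.

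Let $\bC$ be the covariance matrix of $\bS$, so that $\EE[\bphi_1^{\top}\bC\bphi_1]=V_0$. The Gaussian bound on entropy, the best linear estimator and Jensen's inequality give
\[
I_1\le\frac12\EE\ln(1+\bphi_1^{\top}\bC\bphi_1)\le\lambda_0,\qquad\qquad
R_1\le\EE\,\frac{\bphi_1^{\top}\bC\bphi_1}{1+\bphi_1^{\top}\bC\bphi_1}\le\rho_0 .
\]
Subadditivity of entropy gives $I_2\le2I_1$. What remains is to prove
\begin{equation}\label{eq:goal}
I_2\ge2\lambda_2\qquad\text{and}\qquad R_1\ge\rho_3 .
\end{equation}

\subsection{The constrained energy and the interpolated model}
Let $\bA$ be the $2\times N$ matrix of the first two rows and write $\bY=\bA\bS+\bZ\in\RR^2$. We denote by $|\cdot|$ the norm of $\RR^2$ and by $\gamma_s$ the density of $\mathcal N(0,s\,\Id_2)$. Given $\bA$, the density of $\bY$ is $p_\bA(\by)=\int P_0(d\bx)\gamma_1(\by-\bA\bx)$. Write $V_2=v_\bA(\bY)$ and define
\[
w_\bA(\by)\defeq2\pi\,p_\bA(\by)\big(1+v_\bA(\by)\big),\qquad\qquad W\defeq w_\bA(\bY).
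\]
Put $D(\bx,\bx')\defeq2+\|\bx-\bx'\|^2$. The mean of $D$ over two independent posterior samples is $2(1+v_\bA(\by))$. Bayes' formula thus gives
\begin{equation}\label{eq:replica}
p_\bA(\by)\,w_\bA(\by)=\pi\iint P_0(d\bx)P_0(d\bx')\,D(\bx,\bx')\,\gamma_1(\by-\bA\bx)\,\gamma_1(\by-\bA\bx').
\end{equation}

Fix $q\in(0,1)$. For a bounded probability density $p$ on $\RR^2$ with a finite second moment, define the \emph{constrained energy}
\begin{equation}\label{eq:energy}
\cE_q(p)\defeq\sup\Big\{\iint\ln|\by-\by'|\,g(\by)g(\by')\,d\by\,d\by'\;:\;0\le g\le p,\ \int g=q\Big\}.
\end{equation}
It measures how spread out a fraction $q$ of the mass of $p$ can be. All these integrals converge, since
\begin{equation}\label{eq:integrable}
\iint\big|\ln|\by-\by'|\big|\,p(\by)p(\by')\,d\by\,d\by'\le\frac\pi2\|p\|_\infty+2\int|\by|\,p(\by)\,d\by .
\end{equation}
Dilating $p$ by a factor $c>0$ adds exactly $q^2\ln c$ to $\cE_q(p)$.

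\begin{lemma}[Saturation of the constraint]\label{lem:sat}
The supremum in~\eqref{eq:energy} is attained at $g=p\,\mathbf 1_\Omega$ for some Borel set $\Omega\subset\RR^2$.
\end{lemma}

Let $(\widetilde\bA,\widetilde\bZ)$ be a copy of $(\bA,\bZ)$, independent of everything else. For $t\ge0$ the \emph{interpolated model} is
\[
\bY_t\defeq(\bA+\sqrt t\,\widetilde\bA)\bS+\bZ+\sqrt t\,\widetilde\bZ ,
\]
and $p^t$ denotes the density of $\bY_t$ given $(\bA,\widetilde\bA)$. A prime will indicate a second replica, built from an independent copy $(\bS',\bZ',\widetilde\bZ')$ of $(\bS,\bZ,\widetilde\bZ)$ and from the \emph{same} matrices $\bA,\widetilde\bA$.

Note that $\cE_q(p_\bA)$ is the supremum of $\EE[f(\bS,\bZ)f(\bS',\bZ')\ln|\bY-\bY'|\,|\,\bA]$ over functions $0\le f\le1$ of mean $q$. A countable $L^2$-dense family of such $f$ suffices, so $\cE_q(p_\bA)$ is measurable in $\bA$. It is integrable by~\eqref{eq:integrable}. The matrix $\bA_t\defeq(\bA+\sqrt t\widetilde\bA)/\sqrt{1+t}$ has the law of $\bA$, and $p^t$ is the dilation of $p_{\bA_t}$ by $\sqrt{1+t}$. Therefore
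\begin{equation}\label{eq:scaling}
\delta_t(\bA)\defeq\EE\big[\cE_q(p^t)\,\big|\,\bA\big]-\cE_q(p_\bA)\qquad\text{satisfies}\qquad\EE\,\delta_t(\bA)=\frac{q^2}2\ln(1+t).
\end{equation}

\subsection{The interpolation}
We now bound $\delta_t$ from below by following, along the interpolation, the part of the mass that is optimal at $t=0$. Comparison with~\eqref{eq:scaling} shows that $W$ dominates a uniform variable on $[0,1]$ in the convex order.

\begin{theorem}[Comparison with the uniform law]\label{thm:convex}
For every prior with a finite second moment, $\EE W=1/2$ and
\begin{equation}\label{eq:convex}
\EE(q-W)_+\ge q^2/2\qquad\text{for all }q\in(0,1).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Integrating the two Gaussian factors in~\eqref{eq:replica} over $\by$ gives $\gamma_2(\bA(\bx-\bx'))$. Since $\bA(\bx-\bx')\sim\mathcal N(0,\|\bx-\bx'\|^2\Id_2)$, the mean of this quantity is $\gamma_D(0)=1/(2\pi D)$ with $D=D(\bx,\bx')$. The factor $D$ cancels, and $\EE W=1/2$.

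Now fix $\bA$ and let $\Omega$ be given by Lemma~\ref{lem:sat} for $p_\bA$. For each $\widetilde\bA$, the measure $\mathbb P(\bY\in\Omega,\bY_t\in d\by\,|\,\bA,\widetilde\bA)$ has mass $q$ and a density bounded by $p^t$. It is admissible in~\eqref{eq:energy}, so
\begin{equation}\label{eq:follow}
\delta_t(\bA)\ge\EE\Big[\mathbf 1_\Omega(\bY)\mathbf 1_\Omega(\bY')\big(\ln|\bY_t-\bY_t'|-\ln|\bY-\bY'|\big)\,\Big|\,\bA\Big].
\end{equation}
Both logarithms are integrable by~\eqref{eq:integrable}. We have
\[
\bY_t-\bY_t'=\bY-\bY'+\sqrt t\,\big(\widetilde\bA(\bS-\bS')+\widetilde\bZ-\widetilde\bZ'\big).
\]
Given $(\bA,\bS,\bS',\bZ,\bZ')$, the last term has density $\gamma_{tD}$ with $D=D(\bS,\bS')$. The mean of $\ln|\by+\cdot|$ on the circle of radius $r$ is $\ln\max(|\by|,r)$. So for $\by\ne0$ and $\tau>0$,
\[
\int\gamma_\tau(\by')\ln|\by+\by'|\,d\by'-\ln|\by|=\int_{|\by|}^\infty e^{-r^2/(2\tau)}\,\frac{dr}r=\pi\tau\int_0^1\gamma_{s\tau}(\by)\,ds,
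\]
where the last step is the substitution $r=|\by|/\sqrt s$. Set $f_\bx\defeq\mathbf 1_\Omega\,\gamma_1(\cdot-\bA\bx)\in L^2(\RR^2)$. Then~\eqref{eq:follow} becomes
\begin{equation}\label{eq:positive}
\frac{\delta_t(\bA)}t\ge\pi\iint P_0(d\bx)P_0(d\bx')\,D(\bx,\bx')\int_0^1ds\int_{\RR^2}f_\bx\,\big(\gamma_{stD(\bx,\bx')}*f_{\bx'}\big)\;\ge\;0 .
\end{equation}
Let $t\to0$ along $t=1/n$. Gaussian convolution is an approximate identity in $L^2$, so the innermost integral tends to $\int f_\bx f_{\bx'}$ for all $\bx,\bx'$ and $s>0$. Fatou's lemma and~\eqref{eq:replica} give
\begin{equation}\label{eq:pointwise}
\liminf_{t\to0}\frac{\delta_t(\bA)}t\;\ge\;\int_\Omega p_\bA w_\bA\;\ge\;q^2-\int_{\RR^2}p_\bA\,(q-w_\bA)_+ .
\end{equation}
For the second inequality we used $w\ge q-(q-w)_+$ and $\int_\Omega p_\bA=q$.

The two ends of~\eqref{eq:pointwise} do not involve $\Omega$, so there is no need to choose $\Omega$ measurably in $\bA$. Since $\delta_t\ge0$ by~\eqref{eq:positive}, Fatou's lemma applies to the average over $\bA$ as well. With~\eqref{eq:scaling} it yields $q^2/2\ge q^2-\EE(q-W)_+$, which is~\eqref{eq:convex}.
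\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:alpha}: integrating over $q$}
For all $w>0$,
\[
-\ln w\ge1-w+\int_0^1(q-w)_+\,\frac{dq}{q^2}.
\]
Indeed this is an equality for $w\le1$, and it reads $\ln w\le w-1$ for $w>1$. Theorem~\ref{thm:convex} therefore gives $-\EE\ln W\ge\frac12+\frac12=1$. On the other hand $-\EE\ln p_\bA(\bY)=I_2+\ln(2\pi e)$ is finite, so the definition of $W$ gives
\begin{equation}\label{eq:logW}
-\EE\ln W=1+I_2-2\lambda_2 .
\end{equation}
Hence $I_2\ge2\lambda_2$, the first inequality in~\eqref{eq:goal}. This proves Theorem~\ref{thm:alpha}.

\subsection{Proof of Theorem~\ref{thm:snr}: averaging over three measurements}
Here the energy is replaced by a linear estimate. It is a Gaussian form of the classical fact that the Radon transform in three dimensions gains one derivative.

\begin{lemma}[Spherical averages of gradients]\label{lem:radon}
Let $\bG$ be a $3\times d$ standard Gaussian matrix, and let $\EE_\bu$ denote the average over the unit sphere of $\RR^3$. Let $\psi:\RR^d\to\RR$ be smooth and bounded, with a bounded gradient. Then
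\[
\EE\big\|\EE_\bu\nabla\psi(\bG^{\top}\bu)\big\|^2\le\|\psi\|^2,
\]
where $\|\psi\|$ is the $L^2$ norm for the standard Gaussian measure on $\RR^d$.
\end{lemma}

Let $\eta\defeq\EE[Z_1|\cF_1]$ and $J\defeq\EE\eta^2$, the Fisher information of $Y_1$ given $\bphi_1$. Since $\bphi_1\cdot(\bS-\widehat\bS_1)=\eta-Z_1$, we have $R_1=1-J$. The second inequality in~\eqref{eq:goal} is thus equivalent to
\begin{equation}\label{eq:fisher}
J\le\EE\,\frac1{1+V_3}.
\end{equation}

In this subsection $\bY=\bA\bS+\bZ\in\RR^3$ collects the first three measurements. Take a smooth compactly supported function $f(\ba,y)$ on $\RR^N\times\RR$ and set
\[
b\defeq\EE_\bu\big[(\partial_yf)(\bA^{\top}\bu,\bu\cdot\bY)\big],\qquad\qquad
\bc\defeq\EE_\bu\big[(\nabla_\ba f)(\bA^{\top}\bu,\bu\cdot\bY)\big].
\]
These variables are bounded and $\cF_3$-measurable. Conditionally on $\bS$, apply Lemma~\ref{lem:radon} to $\bG=(\bA,\bZ)$ and $\psi(\ba,z)=f(\ba,\ba\cdot\bS+z)$. By the chain rule $\EE_\bu\nabla\psi(\bG^{\top}\bu)=(\bc+b\bS,\,b)$. Averaging over $\bS$ we get
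\[
\EE f(\bphi_1,Y_1)^2\ge\EE\big[\|\bc+b\bS\|^2+b^2\big]\ge\EE\big[b^2(1+V_3)\big],
\]
where the last step follows by conditioning on $\cF_3$.

For each $\bu$ the pair $(\bA^{\top}\bu,\bu\cdot\bY)$ has the law of $(\bphi_1,Y_1)$. Gaussian integration by parts then gives $\EE b=\EE[Z_1f(\bphi_1,Y_1)]=\EE[\eta f(\bphi_1,Y_1)]$. Therefore
\[
2\,\EE[\eta f(\bphi_1,Y_1)]-\EE f(\bphi_1,Y_1)^2\le\EE\big[2b-b^2(1+V_3)\big]\le\EE\,\frac1{1+V_3}.
\]
Smooth compactly supported functions are dense in $L^2$ of the law of $(\bphi_1,Y_1)$. Letting $f(\bphi_1,Y_1)\to\eta$ gives~\eqref{eq:fisher}, and Theorem~\ref{thm:snr} follows.

\section{Proofs of Proposition~\ref{prop:sharp} and Theorem~\ref{thm:iid}}\label{sec:consequences}
We return to rows of covariance $\Id_N/L$. We keep $\Delta=1$, which amounts to rescaling the signal.

\subsection{Proof of Proposition~\ref{prop:sharp}}
Here $L=N$. Let $\bPhi$ and $\bY$ collect the first $M$ rows and measurements. Given $\Theta$ and $\bPhi$ the model is Gaussian, with $\bY\sim\mathcal N(0,\Id_M+\Theta\bPhi\bPhi^{\top})$ and a posterior covariance of trace at least $(N-M)\Theta$. Thus
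\begin{equation}\label{eq:mix}
V_M\ge(1-M/N)\,\EE[\Theta|\cF_M].
\end{equation}
Also $E_M\le\EE\Theta$. So for fixed $M$ and $N\to\infty$, $V_M-\EE[\Theta|\cF_M]\to0$ in $L^1$.

Given $\bPhi$, the law of $\bY$ is a finite Gaussian mixture. Its entropy, its Fisher information and the means of continuous functions of $\EE[\Theta|\cF_M]$ are continuous in $\bPhi\bPhi^{\top}$, with at most logarithmic growth. Since $\bPhi\bPhi^{\top}\to\Id_M$ in $L^2$, the limits of $I_M,R_1,\lambda_M,\rho_M$ can be computed in the model $\bY\sim\mathcal N(0,\sigma^2\Id_M)$, $\sigma^2\defeq1+\Theta$. In that model $\bY$ has density $p_M(\|\by\|)$, and $1+V_M$ is replaced by $\EE[\sigma^2|\bY]$, where
\begin{equation}\label{eq:radial}
p_k(r)\defeq\EE\big[(2\pi\sigma^2)^{-k/2}e^{-r^2/(2\sigma^2)}\big],\qquad\qquad
\EE[\sigma^2|\bY]=\frac{p_{M-2}(\|\bY\|)}{2\pi\,p_M(\|\bY\|)}.
\end{equation}

(a) For $M=2$ we find $W=p_0(\|\bY\|)$. Since $p_0(r)=\mathbb P(\|\bY\|>r)$, this variable is uniform on $[0,1]$, and~\eqref{eq:logW} gives $I_2=2\lambda_2$ in the limit. Next, $p_1'(r)=-2\pi rp_3(r)$, so in the limit
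\[
J=2\int_0^\infty\frac{p_1'(r)^2}{p_1(r)}\,dr=\int_0^\infty4\pi r^2p_3(r)\,\frac{2\pi p_3(r)}{p_1(r)}\,dr=\EE\,\frac1{1+V_3},
\]
that is $R_1=\rho_3$. If $\Theta$ is not constant, $\EE[\sigma^2|\bY]$ is strictly increasing in $\|\bY\|$. As a martingale in $M$ it then has nonzero increments. Strict concavity gives $\lambda_1>\lambda_2$ and $\rho_2>\rho_3$ in the limit.

(b) Let $\Theta=\tau$ with probability $\epsilon<1/2$ and $\Theta=0$ otherwise. Conditioning on $\Theta$ shows that, for all $M$ and $N$,
\begin{equation}\label{eq:twopoint}
I_M\le\ln2+\frac{\epsilon M}2\ln(1+\tau).
\end{equation}
For $M=1$, \eqref{eq:radial} gives $\EE[\sigma^2|Y_1]\ge\epsilon\sqrt{1+\tau}\,e^{-Y_1^2/(2+2\tau)}$. Hence $\lim_N\lambda_1\ge\frac14\ln\tau+\frac12\ln\epsilon-\frac14$, and $\lim_N(\lambda_1-I_1)\to\infty$ as $\tau\to\infty$. The first two terms in~\eqref{eq:sum} add up to $\lambda_0+\lambda_1-I_2$, whose limit is at least $(\frac34-\epsilon)\ln\tau-\mathcal O_\epsilon(1)$. The right side of~\eqref{eq:sum} is $\ln(1+\epsilon\tau)$, and $\epsilon$ is arbitrarily small.

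(c) For the same prior, \eqref{eq:twopoint} and concavity give $di/d\alpha\le\frac\epsilon2\ln(1+\tau)$. By~\eqref{eq:mix}, $\frac12\ln(1+E_M)\ge\frac12\ln(1+\epsilon\tau/2)$ for $M\le N/2$. The second quantity exceeds the first when $\tau$ is large.

(d) Let $M\le N/2$ and condition on $\cF_M$. The posterior is Gaussian. Its covariance $\bC$ has eigenvalues in $(0,1]$, at least $N/2$ of which equal one. The centered quadratic form $\xi\defeq(\bphi_{M+1}^{\top}\bC\bphi_{M+1}-V_M)/(1+V_M)$ thus satisfies $\EE\xi^2\ge1/(4N)$ and $\EE\xi^4\le15(\EE\xi^2)^2$. By H\"older's inequality $(\EE|\xi|)^2\ge1/(60N)$. The $M$-th term in~\eqref{eq:sum} is the average over $\cF_M$ of
\[
\tfrac12\EE[\xi-\ln(1+\xi)]\ge\tfrac14\EE[\xi^2\mathbf 1_{\xi<0}]\ge\tfrac1{16}(\EE|\xi|)^2\ge\frac1{960N}.
\]
Summing over $M\le N/2$ proves (d).

\subsection{Proof of Theorem~\ref{thm:iid}}
Put $\ell_m\defeq\frac12\ln(1+V_m)$, so that $\lambda_m=\EE\ell_m$. By~\eqref{eq:sum}, parts (i) and (ii) reduce to bounding the sum over $m<\alpha N$ of the Jensen gaps
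\[
\Gamma_m\defeq\tfrac12\ln(1+E_m)-\lambda_m=\tfrac12\ln\EE e^{2(\ell_m-\lambda_m)}\ge0 .
\]
We use Theorem~\ref{thm:alpha} to transfer the fluctuations of $\ell_m$ to those of the free energy
\[
F_m\defeq-\ln\int P_0(d\bx)\exp\Big(-\frac12\sum_{\mu\le m}(Y_\mu-\bphi_\mu\cdot\bx)^2\Big).
\]

\begin{lemma}[Free energy fluctuations]\label{lem:fluct}
In the setting of Theorem~\ref{thm:iid}, fix $c>0$ and let $n=\lceil cL\rceil$. Then
\begin{equation}\label{eq:L1}
\max_{m\le n}\EE|F_m-\EE F_m|=o(L).
\end{equation}
If $p_0$ is supported in the ball of radius $s$ and $L\ge48s^2$, then for $1\le k\le n$ and some $C=C(c,s)$,
\begin{equation}\label{eq:L2}
\sum_{m=0}^{n-k}\Var(F_{m+k}-F_m)\le CkL .
\end{equation}
\end{lemma}

Take $c=\alpha B+2$ and an even integer $k\le2L$, and let $T_m\defeq F_{m+k}-F_m$. Let $K_m\ge0$ be the MI of $k$ measurements when the prior is the posterior given $\cF_m$. Since $(2\pi)^{-k/2}e^{-T_m}$ is the conditional density of these $k$ measurements, $\EE[T_m|\cF_m]=K_m+k/2$. Theorem~\ref{thm:alpha}, applied to the posterior and summed over $k/2$ pairs of measurements, gives $\EE[\ell_{m+k}|\cF_m]\le K_m/k\le\ell_m$. Hence
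\begin{equation}\label{eq:window}
\ell_m=\frac1k\EE[T_m|\cF_m]-\frac12+r_m,\qquad0\le r_m\le\ell_m,\qquad
\sum_m\EE r_m\le\sum_m(\lambda_m-\lambda_{m+k})\le k\lambda_0 .
\end{equation}

(i) Take $k=2\lceil\epsilon L\rceil$ with $\epsilon\in(0,1)$. By~\eqref{eq:L1} and~\eqref{eq:window}, $\sum_{m<\alpha N}\EE|\ell_m-\lambda_m|\le o(L)+2k\lambda_0$. As $\epsilon$ is arbitrary, this sum is $o(L)$. Since $\lambda_m\ge0$, we have for every $H>0$
\[
2\Gamma_m\le\EE\big[e^{2(\ell_m-\lambda_m)}-1\big]\le2(1+H)\,\EE|\ell_m-\lambda_m|+\EE\big[(1+V_m)\mathbf 1_{V_m>H}\big].
\]
The variables $V_m\le\EE[\|\bS\|^2/L\,|\,\cF_m]$ are uniformly integrable in $m$ and $L$, because $\|\bS\|^2/L$ is an average of i.i.d.\ integrable variables. Letting $L\to\infty$ and then $H\to\infty$ gives $\sum_{m<\alpha N}\Gamma_m=o(L)$.

(ii) Now $0\le\ell_m\le s^2/2$, so $\Gamma_m\le C\Var\ell_m$ by Taylor's formula. By~\eqref{eq:window}, $\Var\ell_m\le2k^{-2}\Var T_m+s^2\EE r_m$. With~\eqref{eq:L2} this gives $\sum_{m<\alpha N}\Gamma_m\le C(L/k+k)$, and we take $k=2\lceil\sqrt L\rceil$. The values $L<48s^2$ are absorbed in the constant.

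(iii) Let $M=\lfloor\alpha N\rfloor$ and $e_M\defeq\frac12\ln(1+E_M)$. Since $e_M\ge\lambda_M$, \eqref{eq:limit} gives $\liminf e_M\ge i'(\alpha)/B$. By monotonicity, $e_M$ is at most the average of $e_m$ over $\lfloor(\alpha-\epsilon)N\rfloor\le m<M$. By (i) this average tends to $(i(\alpha)-i(\alpha-\epsilon))/(B\epsilon)$. Letting $\epsilon\to0$ completes the proof.

\section{Proofs of Lemmas~\ref{lem:sat}, \ref{lem:radon} and~\ref{lem:fluct}}\label{sec:lemmas}
\subsection{Preliminaries}
We use the following classical facts.
\begin{itemize}
\item[(P1)] If $g$ is bounded with compact support in $\RR^2$, then $u=\ln|\cdot|*g$ belongs to $W^{2,2}_{\rm loc}$ and its Laplacian equals $2\pi g$ almost everywhere (a.e.)~\cite[Theorem~9.9]{GT}.
\item[(P2)] The gradient of a function in $W^{1,1}_{\rm loc}$ vanishes a.e.\ on any set where the function is constant~\cite[Lemma~7.7]{GT}.
\item[(P3)] For an integrable $C^1$ function $f$ of a standard Gaussian vector, $\Var f\le\EE\|\nabla f\|^2$ and $\EE|f-\EE f|\le\sqrt{\pi/2}\,\EE\|\nabla f\|$. These are the Gaussian Poincar\'e inequalities~\cite{BLM,Pisier}.
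\item[(P4)] If $f$ is a function of independent variables and $f_l$ does not depend on the $l$-th one, then $\Var f\le\sum_l\EE(f-f_l)^2$. This is the Efron--Stein inequality~\cite{BLM}.
\end{itemize}
The use of (P3) and (P4) to control a free energy is standard, see for instance~\cite{BKMMZ}. Here we also apply them to its increments.

\subsection{Proof of Lemma~\ref{lem:sat}}
Write $g=fp$. The constraints $0\le f\le1$ and $\int fp=q$ define a weakly compact subset of $L^2(p)$. Since $p$ is bounded and has a finite second moment, the kernel $\ln|\by-\by'|$ belongs to $L^2(p\otimes p)$. It defines a compact operator, so its quadratic form is weakly continuous on bounded sets. A maximizer $f$ therefore exists.

Let $u\defeq\ln|\cdot|*g$ and $U\defeq\{p>0,\,0<f<1\}$. Let $h$ be a bounded function with $\int hp=0$ which vanishes outside $U_\epsilon\defeq\{p>0,\,\epsilon<f<1-\epsilon\}$. Then $f+\theta h$ is admissible for small $|\theta|$, and maximality gives $\int hup=0$. So $u$ is a.e.\ constant on each $U_\epsilon$, and hence on their increasing union $U$.

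On any disc, $u$ is the sum of the potential of the restriction of $g$ to that disc and of a harmonic function. By (P1), $u\in W^{2,2}_{\rm loc}$ with Laplacian $2\pi g$. Applying (P2) first to $u$ and then to its first derivatives, we see that the Laplacian vanishes a.e.\ on $U$. But $g>0$ on $U$. Thus $U$ is a null set, and we may take $\Omega=\{f=1\}$.

\subsection{Proof of Lemma~\ref{lem:radon}}
Decompose $\psi=\sum_{j\ge0}\psi_j$ into Hermite components of degree $j$. The vector $\nabla\psi_j$ has degree $j-1$ and squared norm $j\|\psi_j\|^2$. For unit vectors $\bu,\bu'$, the vectors $\bG^{\top}\bu$ and $\bG^{\top}\bu'$ are standard Gaussian with cross-covariance $r\,\Id_d$, where $r=\bu\cdot\bu'$. Therefore
\[
\EE\big[\nabla\psi(\bG^{\top}\bu)\cdot\nabla\psi(\bG^{\top}\bu')\big]=\sum_{j\ge1}j\,r^{j-1}\|\psi_j\|^2 .
\]
The series converges uniformly in $r$, because $\sum_jj\|\psi_j\|^2=\|\nabla\psi\|^2<\infty$. For independent uniform $\bu,\bu'$ on the sphere of $\RR^3$, $r$ is uniform on $[-1,1]$. The mean of $jr^{j-1}$ is then $1$ for odd $j$ and $0$ for even $j$. Hence $\EE\|\EE_\bu\nabla\psi(\bG^{\top}\bu)\|^2=\sum_{j\text{ odd}}\|\psi_j\|^2\le\|\psi\|^2$.

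\subsection{Proof of Lemma~\ref{lem:fluct}}
Let $\bPhi,\bZ,\bY$ collect the first $n$ rows, noises and measurements, and set $\widehat\bZ_m\defeq\EE[\bZ|\cF_m]$. At fixed $\bS$, $F_m$ is a $C^1$ function of the standard Gaussian variables $\bZ$ and $\sqrt L\bPhi$, with gradients
\begin{equation}\label{eq:grad}
\widehat\bZ_m\qquad\text{and}\qquad L^{-1/2}\big(\widehat\bZ_m\bS^{\top}-\EE[\bZ\bS^{\top}|\cF_m]\big).
\end{equation}
The rows of index larger than $m$ vanish in these expressions, as they should. Matrices are given the Frobenius norm. Let $\bS^l$ be the signal with its $l$-th section $\bS_l$ replaced by an independent copy, and put $d\defeq\|\bS^l-\bS\|$ and $\bh\defeq\bPhi(\bS^l-\bS)$.

\emph{Proof of~\eqref{eq:L1}.} By Cauchy--Schwarz the gradients~\eqref{eq:grad} have mean norm $\mathcal O(\sqrt L)$. By (P3), $\EE|F_m-\bar F(\bS)|=\mathcal O(\sqrt L)$ uniformly in $m$, where $\bar F(\bS)\defeq\EE[F_m|\bS]$.

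At fixed $\bPhi$, $F_m$ is a function of $\bY$ with gradient $\widehat\bZ_m$. Its Hessian in the first $m$ coordinates is the identity minus a covariance matrix. Replacing $\bS$ by $\bS^l$ moves $\bY$ by $\bh$, and so increases $F_m$ by at most $\widehat\bZ_m\cdot\bh+\|\bh\|^2/2$. Let $\bm\zeta$ be the $l$-th section of $\bPhi^{\top}\widehat\bZ_m=\EE[\sum_{\mu\le m}Z_\mu\bphi_\mu|\cF_m]$. Then $\EE\|\bm\zeta\|^2\le nB/L$ and
\[
\bar F(\bS^l)-\bar F(\bS)\le d\;\EE\big[\|\bm\zeta\|\,\big|\,\bS\big]+\frac n{2L}\,d^2 .
\]
Since $d^2$ has a fixed integrable law, Cauchy--Schwarz shows that the right side is uniformly integrable in $l,m,L$. The left side has a symmetric law, so it is uniformly integrable too. The same then holds for the martingale differences $\beta_l\defeq\EE[\bar F(\bS)-\bar F(\bS^l)|\bS_1,\dots,\bS_l]$, whose sum is $\bar F-\EE\bar F$. Truncating them at a level $H$ and recentering gives
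\[
\EE|\bar F-\EE\bar F|\le H\sqrt L+2L\max_l\EE\big[|\beta_l|\mathbf 1_{|\beta_l|>H}\big].
\]
Dividing by $L$, and letting $L\to\infty$ and then $H\to\infty$, proves~\eqref{eq:L1}.

\emph{Proof of~\eqref{eq:L2}.} Let $(\xi_m)$ be a square integrable vector martingale or nonnegative submartingale. Then $\EE\|\xi_{m+k}-\xi_m\|^2\le\EE\|\xi_{m+k}\|^2-\EE\|\xi_m\|^2$, and so
\begin{equation}\label{eq:telescope}
\sum_{m=0}^{n-k}\EE\|\xi_{m+k}-\xi_m\|^2\le k\,\EE\|\xi_n\|^2 .
\end{equation}
Apply this to $\widehat\bZ_m$ and to $\EE[\bZ\bS^{\top}|\cF_m]$. With (P3), \eqref{eq:grad} and $\|\bS\|^2\le Ls^2$, we obtain for $T_m=F_{m+k}-F_m$
\begin{equation}\label{eq:condvar}
\sum_{m=0}^{n-k}\EE\Var(T_m|\bS)\le kn(1+4s^2).
\end{equation}

It remains to bound the variance of $\EE[T_m|\bS]$. Define $F_m^l$ like $F_m$, but with the $l$-th section of $\bx$ fixed to $\bS_l$. As a function of $(\bS,\bPhi,\bZ)$ it does not depend on $\bS_l$. Put $\Lambda^l_m\defeq\exp(F_m^l-F_m)$. By (P4) and Jensen's inequality,
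\begin{equation}\label{eq:ES}
\Var\EE[T_m|\bS]\le\sum_{l=1}^L\EE\big(\ln\Lambda^l_{m+k}-\ln\Lambda^l_m\big)^2 .
\end{equation}
By independence of the sections, $\Lambda_m^l$ is the density of $(Y_\mu)_{\mu\le m}$ given the rows, divided by its density given the rows and $\bS_l$. Tilting the probability by $\Lambda\defeq\exp(\bZ\cdot\bh-\|\bh\|^2/2)$ turns $\bY$ into an observation of $\bS^l$. This preserves the laws of $(\bPhi,\bY)$ and of $\bS_l$, and makes them independent. Therefore $\Lambda^l_m=\EE[\Lambda|\cF_m,\bS_l]$.

So $\Lambda^l_m$ is a martingale and $1/\Lambda^l_m$ is a nonnegative submartingale. Given $d\le2s$, the variable $\|\bh\|^2$ has the law of $d^2\chi_n^2/L$. For $L\ge48s^2$ the second moments of both processes are thus at most
\[
\max(\EE\Lambda^2,\EE\Lambda^{-2})=\EE e^{3\|\bh\|^2}\le(1-24s^2/L)^{-n/2}\le C.
\]
Finally, Cauchy--Schwarz gives $(\ln x-\ln y)^2\le|x-y|\,|x^{-1}-y^{-1}|\le(x-y)^2+(x^{-1}-y^{-1})^2$ for $x,y>0$. By~\eqref{eq:telescope}, the sum over $m$ of~\eqref{eq:ES} is at most $2CkL$. Together with~\eqref{eq:condvar} this proves~\eqref{eq:L2}.

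\section{Conclusion}
We close with two other models covered by the same argument. Since the prior is arbitrary, Gaussian rows with a general covariance $\bm\Sigma/L$ are included: one applies Theorems~\ref{thm:snr} and~\ref{thm:alpha} to $\bm\Sigma^{1/2}\bS$, and $V_M$ becomes the posterior prediction error.

The proof of Theorem~\ref{thm:convex} uses only that $\bA$ is a centered Gaussian linear map into the plane with $\bA\bx\sim\mathcal N(0,\|\bx\|^2\Id_2)$. A single circularly symmetric complex row acting on a complex signal has this property. For the complex version of~\eqref{eq:model} the interlacing therefore reads
\[
\EE\ln(1+V_{M+1}/\Delta)\le I_{M+1}-I_M\le\EE\ln(1+V_M/\Delta).
\]
The shift of two in the real model reflects the fact that two measurements span a plane, where the logarithm is the fundamental solution of the Laplacian.

\end{document}
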